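# Sharp Switching Conditions for the Global Convergence of a Family of Three-Term Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Khoshsimaye-Bargard and Ashrafi proposed three-term conjugate gradient methods with $|\beta_k|\le\beta_k^{FR}$ whose third term is used only when $g_{k+1}^Tg_k\le0$. We determine how far this test can be relaxed under the strong Wolfe conditions with $0<\delta<\sigma<\frac12$. Let the third term be used when $|g_{k+1}^Ty_k|>\varphi(\theta_k)\|g_{k+1}\|^2$, where $\theta_k$ is the angle between successive gradients and $\varphi\ge0$ is nondecreasing. The whole family converges globally on functions with Lipschitz gradient and bounded level sets if and only if $\varphi(\theta)/\theta\notin L^2(0,1)$. For the convex and the strongly convex functions of this class, the exact criteria are obtained by replacing $L^2$ with $L^3$ and $L^\infty$. The counterexamples are smooth functions of two variables and use $\beta_k=\beta_k^{FR}$. For this parameter we also show that, on general functions, the right angle in the original test cannot be lowered to any acute angle. With no test at all, suitably chosen line search errors below any prescribed tolerances prevent convergence on every strictly convex quadratic, unless the initial gradient is zero or an eigenvector of the Hessian.

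**Key words:** *unconstrained optimization, three-term conjugate gradient method, strong Wolfe line search, global convergence, counterexample*

**Mathematics Subject Classification:** *49M37, 65K05, 90C30*

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is continuously differentiable. A conjugate gradient (CG) method takes steps $x_{k+1}=x_k+s_k$ with $s_k=\alpha_kd_k$. We write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. Throughout, $\alpha_k>0$ satisfies the strong Wolfe conditions
$$f(x_{k+1})-f(x_k)\le\delta g_k^Ts_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\tag{1.1}$$
with arbitrary fixed $0<\delta<\sigma<\frac12$.

The Fletcher–Reeves (FR) method [5] uses $d_{k+1}=-g_{k+1}+\beta_k^{FR}d_k$, where $\beta_k^{FR}=\|g_{k+1}\|^2/\|g_k\|^2$. Zoutendijk [13] proved its convergence for exact searches, and Al-Baali [1] did so under (1.1). Gilbert and Nocedal [6] extended the result to all parameters with $|\beta_k|\le\beta_k^{FR}$. Powell [10] explained why the method can nevertheless jam, taking many short steps almost orthogonal to the gradient.

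A third term can enforce descent, as in the method of Zhang, Zhou and Li [12]. Narushima, Yabe and Ford [9] gave a general construction of this kind, in which $d_k$ is projected obliquely onto $g_{k+1}^\perp$; see also [2]. Khoshsimaye-Bargard and Ashrafi [7] combined the projection along $y_k$ with the Gilbert–Nocedal bound:
$$d_{k+1}=-g_{k+1}+\beta_kd_k-\chi_k\beta_k\frac{g_{k+1}^Td_k}{g_{k+1}^Ty_k}y_k,\qquad|\beta_k|\le\beta_k^{FR}.\tag{1.2}$$
Their derivation leads to $\chi_k=1$. To obtain a convergence theorem, they keep this value only when $g_{k+1}^Tg_k\le0$ and set $\chi_k=0$ otherwise. They do not discuss whether this switch is needed, or how much of it.

We answer both questions. Let $\theta_k\in[0,\pi]$ be the angle between $g_k$ and $g_{k+1}$. For a nondecreasing $\varphi:[0,\infty)\to[0,\infty)$, consider the test
$$\chi_k=1\iff|g_{k+1}^Ty_k|>\varphi(\theta_k)\|g_{k+1}\|^2.\tag{1.3}$$
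For objectives with Lipschitz gradient and bounded level sets, we prove that the following conditions are necessary and sufficient for global convergence of the whole family.

| Objectives | Condition on $\varphi(\theta)/\theta$ | Case $\varphi(\theta)=c\theta^r$, $c>0$, $r\ge0$ |
|---|---|---|
| general | not in $L^2(0,1)$ | $r\le1/2$ |
| convex | not in $L^3(0,1)$ | $r\le2/3$ |
| strongly convex | not in $L^\infty(0,1)$ | $r<1$ |

In particular, the test of [7] can be relaxed to $g_{k+1}^Tg_k<c\|g_{k+1}\|^2$ exactly when $c<1$. Read as the condition $\theta_k\ge\pi/2$, however, it is already optimal. The natural alternative of using the projection whenever its norm is below a fixed bound greater than one fails even on a strongly convex function.

As far as we know, the earlier convergence results for such projected directions [2, 7, 9] give sufficient conditions only. The closest counterexamples concern other methods. Powell [11] made the Polak–Ribière–Polyak method cycle on a nonconvex function, and Diao [4] recently treated a class containing the Hestenes–Stiefel method for all Wolfe constants. Dai and Yuan [3] showed that the conjugate descent method can fail under strong Wolfe searches. Liu et al. [8] constructed DFP iterates that spiral towards a nonstationary circle of a strongly convex function. Our trajectories resemble those of [8] and [11], but the cause of failure is different. All our examples use $\beta_k^{FR}$, for which the two-term method converges, so the failure is due to the third term.

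Section 2 describes the family. Section 3 proves sufficiency, Section 4 constructs the counterexamples, and Section 5 concludes.

## 2 A Family of Switched Three-Term Methods

A *switching rule* determines $\chi_k\in\{0,1\}$ from the data computed so far. We always set $\chi_k=0$, and omit the third term, when $g_{k+1}^Ty_k=0$.

**Algorithm 2.1.**

**Step 0.** Given $x_0$, put $d_0=-g_0$ and $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Take any step satisfying (1.1).

**Step 3.** Choose $|\beta_k|\le\beta_k^{FR}$, obtain $\chi_k$ from the switching rule, and form $d_{k+1}$ by (1.2).

**Step 4.** Increase $k$ by one and return to Step 1.

A run *converges* if it stops or if $\liminf\|g_k\|=0$. Otherwise it *fails*. We use the notation
$$u_k=\frac{d_k}{\|g_k\|^2},\quad U_k=\|u_k\|,\quad t_k=\frac{\beta_k}{\beta_k^{FR}},\quad\rho_k=-g_k^Tu_k,\quad\eta_k=g_{k+1}^Tu_k,$$
$$a_k=\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2}=1-\frac{\|g_k\|}{\|g_{k+1}\|}\cos\theta_k.\tag{2.1}$$
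The test of [7] is $a_k\ge1$, and (1.2) becomes
$$u_{k+1}=-\frac{g_{k+1}}{\|g_{k+1}\|^2}+t_k\Big(u_k-\chi_k\frac{\eta_k}{g_{k+1}^Ty_k}y_k\Big).\tag{2.2}$$
A step is *exact* if $\eta_k=0$, and then $\chi_k$ has no effect. We write $X\lesssim Y$ if $X\le CY$ for a positive constant $C$ independent of the indices, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

The first part of the next lemma is Al-Baali's induction [1].

**Lemma 2.2.** *In every run, $\frac{1-2\sigma}{1-\sigma}\le\rho_k\le\frac1{1-\sigma}$ and $y_k^Tu_k=\rho_k+\eta_k\asymp1$. If $\chi_k=0$, then*
$$U_{k+1}^2=t_k^2U_k^2+\frac{1-2t_k\eta_k}{\|g_{k+1}\|^2}.\tag{2.3}$$
*If $\chi_k=1$, then*
$$U_{k+1}^2=\frac1{\|g_{k+1}\|^2}+t_k^2\Big(U_k^2-\frac{2\eta_k(\rho_k+\eta_k)}{a_k\|g_{k+1}\|^2}+\frac{\eta_k^2\|y_k\|^2}{a_k^2\|g_{k+1}\|^4}\Big).\tag{2.4}$$

*Proof.* We have $\rho_0=1$, $\rho_{k+1}=1-(1-\chi_k)t_k\eta_k$ and $|\eta_k|\le\sigma\rho_k$. The bounds follow by induction. For the identities, square (2.2) and note that the bracket is orthogonal to $g_{k+1}$ when $\chi_k=1$. □

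## 3 Global Convergence Property

**Assumption 3.1.** The level sets of $f$ are bounded, and $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with some constant $L$.

Let $\mathcal F_2$ be the class of all such functions, in all dimensions. Let $\mathcal F_3$ consist of its convex members and $\mathcal F_\infty$ of its strongly convex members. From now on, $\varphi:[0,\infty)\to[0,\infty)$ is nondecreasing.

**Theorem 3.2.** *Let $p\in\{2,3,\infty\}$, $f\in\mathcal F_p$ and $\varphi(\theta)/\theta\notin L^p(0,1)$. Every run of Algorithm 2.1 in which $\chi_k=1$ implies $|a_k|\ge\varphi(\theta_k)$ converges.*

*Proof.* Replacing $\varphi$ by $\min\{\varphi,\frac14\}$ preserves the hypotheses, so assume $\varphi\le\frac14$. Suppose that a run fails. Then $\|g_k\|\asymp1$, and the decreases $D_k=f(x_k)-f(x_{k+1})$ are summable. By (1.1) and Lemma 2.2,
$$D_k\gtrsim\frac{\|s_k\|}{U_k}\gtrsim\frac{\|y_k\|}{U_k}\gtrsim\frac1{U_k^2},\qquad y_k^Ts_k\asymp\frac{\|s_k\|}{U_k}.\tag{3.1}$$
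Hence $U_k\to\infty$. Convexity gives $\|y_k\|^2\le Ly_k^Ts_k$, and strong convexity gives $\|s_k\|^2\lesssim y_k^Ts_k$. Therefore
$$\|y_k\|^2\lesssim D_k\quad(p=3),\qquad\|y_k\|\lesssim1/U_k\quad(p=\infty).\tag{3.2}$$

We next express the test in terms of $U_k$. If $\|g_{k+1}\|\ge\frac34\|g_k\|$, then
$$\theta_kU_k\ge\Big(\frac{g_{k+1}}{\|g_{k+1}\|}-\frac{g_k}{\|g_k\|}\Big)^Tu_k\ge\frac{\rho_k}{3\|g_k\|}\ge c_0$$
for a constant $c_0>0$. Thus $\theta_k<c_0/U_k$ forces $\|g_{k+1}\|<\frac34\|g_k\|$, and for large $k$ this gives $a_k\le-\frac14$ by (2.1). Put $\psi(v)=\varphi(c_0/v)$, a nonincreasing function. For all large $k$ with $\chi_k=1$ we obtain
$$\psi(v)\le|a_k|\ \ (v\ge U_k),\qquad U_{k+1}^2-U_k^2\lesssim\frac{\|y_k\|}{a_k^2}.\tag{3.3}$$
The second estimate follows from (2.4) and $|a_k|\lesssim\|y_k\|\lesssim1$. When $p=\infty$, (3.2) and (3.3) also give $|a_k|U_{k+1}\le M$ at these indices, for a constant $M$.

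For $p=2,3$ define
$$W(v)=\min\{v^{-1},\,v^{p-2}\psi(v)^p\}.$$
For $p=\infty$ let $W(v)=v^{-1}$ if $v\psi(v)>M$, and $W(v)=0$ otherwise. We claim that, for large $k$,
$$\int_{U_k}^{U_{k+1}}W(v)\,dv\lesssim D_k.\tag{3.4}$$
Only indices with $U_{k+1}>U_k$ need to be considered.

Case (*i*): $\chi_k=0$. By (2.3) and (3.1), the integral is at most $\log(U_{k+1}/U_k)\lesssim U_k^{-2}\lesssim D_k$.

Case (*ii*): $\chi_k=1$. We use (3.1)–(3.3). For $p=2$ the integral is at most
$$a_k^2\,\frac{U_{k+1}^2-U_k^2}{U_k}\lesssim\frac{\|y_k\|}{U_k}\lesssim D_k.$$
For $p=3$ it is at most
$$|a_k|^3(U_{k+1}^2-U_k^2)\lesssim|a_k|\|y_k\|\lesssim\|y_k\|^2\lesssim D_k.$$
For $p=\infty$ it vanishes, because $v\psi(v)\le U_{k+1}|a_k|\le M$ on the interval.

Summing (3.4) gives $\int^\infty W<\infty$. We show that this is impossible. For $p=2,3$, the substitution $\theta=c_0/v$ gives $\int^\infty v^{p-2}\psi(v)^p\,dv=\infty$. So there must be arbitrarily large $V$ with $V^{p-1}\psi(V)^p>1$. For $p=\infty$, the hypothesis gives arbitrarily large $V$ with $V\psi(V)>2M$. In each case, monotonicity of $\psi$ yields $W(v)\ge1/(4v)$ on $[V/2,V]$. Hence $\int^\infty W=\infty$, a contradiction. □

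**Remark 3.3.** For $p=2$ the proof uses boundedness and Lipschitz continuity only on the initial level set. Taking $\varphi\equiv1$ therefore gives Theorem 3.6 of [7]. The argument printed there treats each value of $\chi_k$ as though it occurred at every iteration, and uses $s_k\to0$ without deriving it from (1.1). The proof above needs neither step.

**Remark 3.4.** If $|t_k|\le|a_k|$ for all $k$, no switch is needed. In a failing run, (2.3) and (2.4) would then give $U_k^2\lesssim k+1$, contrary to (3.1). This covers the parameter used in the experiments of [7]. The negative results below concern the full family, for which the theorem of [7] is stated.

## 4 Counterexamples

Throughout this section, $\beta_k=\beta_k^{FR}$.

### 4.1 Necessity of the integral conditions

Let $p\in\{2,3,\infty\}$ and $\varphi(\theta)/\theta\in L^p(0,1)$. We consider any switching rule such that
$$\theta_k\le1\ \text{ and }\ a_k>\varphi(\theta_k)\quad\Longrightarrow\quad\chi_k=1.\tag{4.1}$$
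The iterates will circle a convex curve with one flat side. Near that side the steps are long enough to pass the test. The third term then increases $U_k$ so quickly that the iterates never reach the zero level of the objective.

**Scales.** Call a positive summable sequence $(w_j)_{j\ge1}$ *slow* if $w_i\le(1+|i-j|)^2w_j$ for all $i,j$. Such a sequence satisfies $w_j\gtrsim j^{-2}$. Every nonnegative summable sequence $v_j$ is $o(w_j)$ for some slow sequence. Indeed, choose a positive summable $v'_j$ with $v_j=o(v'_j)$, and put $w_j=\sum_iv_i'(1+|i-j|)^{-2}$.

For $p=2,3$, the numbers $v_j=2^{(p-1)j}\varphi(2^{-j})^p$ are summable, by comparison with $\int_0^1(\varphi(\theta)/\theta)^p\,d\theta$. Choose a slow $w_j$ with $v_j=o(w_j)$ and $w_1=\frac12$. For $p=\infty$ put $w_j=2^{-j}$. In all cases choose a slow $\Delta_j$ with $w_j=o(\Delta_j)$ and $\sum_j\Delta_j=\frac1{10}$. Set
$$q=\min\{p,3\},\quad\kappa_j=(2^jw_j)^{-1/q},\quad\lambda_j=\sum_{i\ge j}\Delta_i,\quad I_j=(\lambda_{j+1},\lambda_j].$$
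Then $\kappa_1=1$, $\kappa_{j+1}\asymp\kappa_j$, and $\kappa_i\lesssim\kappa_j$ for $i\ge j$.

For $p=\infty$ let $\kappa(\lambda)\equiv1$. For $p=2,3$ let $\kappa=0$ on $(-\infty,0]$ and $\kappa=1$ on $[\lambda_1,\infty)$. On $I_j$, interpolate from $\kappa_{j+1}$ to $\kappa_j$ by rescaling a fixed smooth monotone step that is constant near its ends. The $l$th derivative on $I_j$ is $O(\kappa_jj^{2l})$, and $\kappa_j\lesssim j2^{-j/q}$. Hence $\kappa\in C^\infty(\mathbb R)$.

For a small $\epsilon>0$ define
$$\omega=\epsilon\kappa^{q-2},\qquad K=\epsilon^2\kappa^{q-1},\qquad\Omega(\lambda)=\int_0^\lambda\omega,$$
where $\omega\equiv\epsilon$ if $q=2$. These functions satisfy
$$K+|K'|\lesssim\epsilon\omega,\qquad\Omega(\lambda)\lesssim\lambda\omega(\lambda)\quad(\lambda>0).\tag{4.2}$$
With $\omega_j=\omega(\lambda_j)$, $K_j=K(\lambda_j)$ and $\ell_j=2^{-j}/K_j$, we have
$$\ell_j=\frac{w_j\kappa_j}{\epsilon^2}\to0,\qquad\omega_j\ell_j=\frac{2^{-j}}{\epsilon\kappa_j},\qquad\omega_j\ell_j^2=\frac{2^{-j}w_j}{\epsilon^3}.\tag{4.3}$$
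Up to the end of Lemma 4.3, implied constants are independent of $\epsilon$. We fix $\epsilon$ sufficiently small, and then take $j$ large depending on $\epsilon$.

**The local objective.** Write $x=(\xi,\zeta)\in\mathbb R^2$. Fix a smooth closed convex curve $\Gamma$ in the disk of radius 2 that surrounds the origin, contains the segment $[-1,1]\times\{1\}$, and has positive curvature elsewhere. Let $P$ be a smooth convex function with $P(0)<0$ that equals the signed distance to $\Gamma$ outside and near $\Gamma$. It is obtained by composing the signed distance with a smooth convex nondecreasing function that is constant below a small negative level. Put
$$G(x,\lambda)=P(x)+\Omega(\lambda)\xi+K(\lambda)\|x\|^2-10\lambda+\lambda^2.$$
For $\|x\|\le6$ and $|\lambda|\le1$ we have $-13\le G_\lambda\le-7$ and $G(x,1)<0<G(x,-1)$. Thus $G(x,F(x))=0$ defines a smooth function $F$ on this disk, with values in $(-1,1)$.

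Let $H=\nabla^2F$ and $\nu=\nabla F/\|\nabla F\|$. Let $\tau$ be $\nu$ rotated clockwise by a right angle, and put $b=e_2^T\nabla P$.

**Lemma 4.1.** *For small $\epsilon$ the following statements hold.*

*(a) The set $\{F\le\lambda_1\}$ lies in $\{\|x\|<4\}$. On $\{F>0\}$,*
$$\|\nabla F\|\asymp1,\qquad x^T\nabla F\asymp1,\qquad\|H\|\lesssim1,\qquad\tau^TH\tau\gtrsim K(F).$$

*(b) For large $j$, at points with $F\in I_j\cup I_{j+1}$,*
$$\tau^TH\tau\gtrsim1\ \text{ if }b\le\tfrac34,\qquad\tau^TH\tau\asymp K_j\ \text{ if }b=1,\qquad\nu^TH\tau\asymp\omega_j\ \text{ if }b\ge\tfrac12.$$

*(c) We have $v^THv\gtrsim K(F)\|v\|^2$ for all $v$. This holds on the whole disk if $p=3,\infty$, and on $\{F\ge\lambda_1\}$ if $p=2$.*

*Proof.* We have $P=10F-F^2+O(\epsilon)$ and $P\ge\|x\|-2$, which gives the inclusion in (a). Implicit differentiation gives $\nabla F=\nabla_xG/|G_\lambda|$ and
$$|G_\lambda|\,v^THv'=\nabla^2G\big[(v,\nabla F^Tv),(v',\nabla F^Tv')\big].\tag{4.4}$$
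On $\{F>0\}$ the function $P$ is the signed distance, so $\|\nabla P\|=1$ and $\nabla^2P\,\nabla P=0$. There we also have $\nu=\nabla P+O(|\Omega|+K)$ and $x^T\nabla P\ge P(x)-P(0)\gtrsim1$. By (4.4),
$$|G_\lambda|\,\tau^TH\tau=\tau^T\nabla^2P\,\tau+2K,$$
$$|G_\lambda|\,\nu^TH\tau=\nu^T\nabla^2P\,\tau+\|\nabla F\|\,\tau^T(\omega e_1+2K'x).$$
Part (a) follows.

The term $\tau^T\nabla^2P\,\tau$ vanishes where $b=1$ and is bounded away from zero where $b\le\frac34$. Moreover, $\tau^Te_1=b+O(\epsilon)$ and $\nu^T\nabla^2P\,\tau=O(|\Omega|+K)$. If $\lambda_j\le\epsilon$, then (4.2) gives $|G_\lambda|\nu^TH\tau=\|\nabla F\|\omega\,(b+O(\epsilon))$. This proves (b).

On the sets in (c), $K=\omega^2$, $G_{\lambda\lambda}\ge1$ and $\|\omega e_1+2K'x\|^2\le\frac32K$. With $t=\nabla F^Tv$, formula (4.4) gives
$$|G_\lambda|\,v^THv\ge2K\|v\|^2-2\sqrt{3K/2}\,\|v\||t|+t^2\ge\tfrac12K\|v\|^2.\qquad\square$$

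In the next two lemmas, $f=F$ on $\{\|x\|\le4\}$. An iterate is *clockwise* if $u_k^T\tau(x_k)>0$.

**Lemma 4.2.** *Let $j$ be large, and let $x_k$ be clockwise with $F(x_k)\in I_j$ and $U_k\ge2^j$. There is a step satisfying (1.1) with the following properties.*

*(a) $\|s_k\|\lesssim\ell_j$ and $F(x_k)-F(x_{k+1})\lesssim2^{-j}\|s_k\|$. Along the step, $u_k/U_k=\tau(x)+O(2^{-j})$.*

*(b) $U_{k+1}\ge U_k$, and $x_{k+1}$ is clockwise.*

*(c) If $b=1$ along the step and $U_k\le2^{j+1}$, then $U_{k+1}^2-U_k^2\gtrsim1/(\omega_j\ell_j)$.*

*Proof.* Put $e=u_k/U_k$. Consider the longest initial segment of the search ray, of length at most one, on which $-\rho_k\le\nabla F^Tu_k\le0$. On it $F$ decreases at rate $O(2^{-j})$. Since $2^{-j}=o(\Delta_{j+1})$, the values of $F$ stay in $I_j\cup I_{j+1}$. Also $|\nu^Te|\lesssim2^{-j}$, so $e=\tau+O(2^{-j})$ by continuity.

By (4.3), $2^{-j}=o(K_j)$, and therefore
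$$e^THe=\tau^TH\tau+o(K_j),\qquad\nu^THe=\nu^TH\tau+o(\omega_j).\tag{4.5}$$
Thus $\nabla F^Tu_k$ increases at a rate $\gtrsim U_kK_j\ge1/\ell_j$, and it reaches zero within distance $O(\ell_j)$. The step will end on this segment, which proves (a).

Case (*i*): $b(x_k)\le\frac34$. Take the exact step. Here $e^THe\gtrsim1$ at $x_k$, so $e^THe$ varies by a factor $1+o(1)$ along the step. The decrease is $(\frac12+o(1))|g_k^Ts_k|$, and (1.1) holds. Part (b) follows from $u_{k+1}=u_k-g_{k+1}/\|g_{k+1}\|^2$ and $g_{k+1}^Tu_k=0$.

Case (*ii*): $b(x_k)>\frac34$. Stop where $\eta_k=-\sigma\rho_k$. Up to that point $\nabla F^Tu_k\le-\sigma\rho_k$, so (1.1) holds because $\delta<\sigma$. Along the step $b\ge\frac12$, and the derivative of $\|\nabla F\|$ is $\nu^THe\asymp\omega_j$. Hence
$$\|g_{k+1}\|-\|g_k\|\asymp\omega_j\|s_k\|,\tag{4.6}$$
and $a_k>0$ by (2.1). Since $\eta_k<0<a_k$, both (2.3) and (2.4) give $U_{k+1}\ge U_k$. With $\tau=\tau(x_{k+1})$ we have $u_k^T\tau>0$ and
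$$0<y_k^Tu_k=a_k\eta_k+(y_k^T\tau)(u_k^T\tau).$$
Thus $y_k^T\tau>0$, and (2.2) gives $u_{k+1}^T\tau>0$. This proves (b).

The hypotheses of (c) place us in Case (*ii*), with $e^THe\asymp K_j$. Integrating the slope gives $\|s_k\|\asymp\ell_j$. By (a), $\theta_k\le2^{l-j}$ for a fixed integer $l$. Now (2.1), (4.3) and (4.6) yield
$$a_k\asymp\omega_j\ell_j=\frac{2^{-j}}{\epsilon\kappa_j}.$$
If $p=2,3$, then
$$\big(2^j\varphi(\theta_k)\big)^p\lesssim2^jv_{j-l}=o(2^jw_j)=o(\kappa_j^{-p}).$$
If $p=\infty$, then $2^j\varphi(\theta_k)\lesssim1$, whereas $2^ja_k\asymp1/\epsilon$ and $\epsilon$ is small. In all cases $a_k>\varphi(\theta_k)$, so $\chi_k=1$ by (4.1). Finally, (2.4) gives $U_{k+1}^2-U_k^2\gtrsim1/a_k$. □

Say that $x_k$ *enters layer $j$* if it is clockwise, $U_k\ge2^j$, and $\lambda_j-\Delta_j/2\le F(x_k)\le\lambda_j$.

**Lemma 4.3.** *There is $j_0$ such that a run that enters layer $j_0$ can be continued forever with $0<F(x_k)\le\lambda_{j_0}$.*

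*Proof.* Suppose that the run enters a layer with large index $j$, and continue it by Lemma 4.2. If its values stay in $I_j$, we are done. Otherwise let $x_{k'}$ be the first iterate with $F\le\lambda_{j+1}$. It suffices to show that $x_{k'}$ enters layer $j+1$. One step lowers $F$ by $o(\Delta_{j+1})$, so only the inequality $U_{k'}\ge2^{j+1}$ needs proof.

Assume that it is false. Then $U_k<2^{j+1}$ throughout the passage. By Lemma 4.2(a), the path travelled has length $\Lambda\gtrsim2^j\Delta_j$, which tends to infinity with $j$. Since $\|x\|\asymp x^T\nu\asymp1$, the polar angle decreases at a rate $\asymp1$ per unit length. The path therefore makes $\gtrsim\Lambda$ full turns.

In each turn the path crosses the sector $|\xi|\le\zeta/2$ close to $\Gamma$, where $b=1$. Each crossing contains $\gtrsim1/\ell_j$ complete steps. Lemma 4.2(b), (c) and (4.3) give
$$4^{j+1}>U_{k'}^2\gtrsim\frac{2^j\Delta_j}{\omega_j\ell_j^2}=\epsilon^34^j\frac{\Delta_j}{w_j}.$$
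This is impossible for large $j$, because $w_j=o(\Delta_j)$. □

It remains to extend $F$ to the plane so that layer $j_0$ is reached from $d_0=-g_0$.

**Theorem 4.4.** *Let $p\in\{2,3,\infty\}$ and $\varphi(\theta)/\theta\in L^p(0,1)$. There are $f\in\mathcal F_p\cap C^\infty(\mathbb R^2)$ and $x_0$ such that, for every switching rule satisfying (4.1), Algorithm 2.1 with $\beta_k=\beta_k^{FR}$ has a failing run.*

*Proof.* Fix $\epsilon$ and $j_0$ as above. Let $m$ be smooth and convex, with $m(t)=0$ for $t\le-1$ and $m(t)=t$ for $t\ge1$. Put
$$r(x)=5\big(\sqrt{1+\|x\|^2}-\sqrt{17}\big)-2,\qquad F_1=F+m(r-F).$$
Then $F_1=F$ for $\|x\|\le4$ and $F_1=r$ for $5\le\|x\|\le6$. Extend $F_1$ by $r$ to the plane. On the disk,
$$\nabla F_1=(1-m')\nabla F+m'\nabla r,\qquad\nabla^2F_1\succeq(1-m')H+m'\nabla^2r,$$
with $0\le m'\le1$ and $\nabla^2r\succ0$. By Lemma 4.1, for $\|x\|\ge4$ we have $F_1>\lambda_1$, $x^T\nabla F_1>0$ and $\nabla^2F_1\succ0$.

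For large $R$, let $c_R=5R/\sqrt{1+17R^2}$ and
$$f(x)=F_1(x)+c_R\,m(-\xi-\zeta-2R)+m(\|x\|-6R)^2.$$
The added terms are smooth and convex, and they vanish for $\|x\|\le R$. The function $f$ is coercive and has bounded Hessian. By Lemma 4.1(c), it is convex if $p=3$. If $p=\infty$, its Hessian is positive definite everywhere, and uniformly so at infinity. Thus $f\in\mathcal F_p$.

*The first step.* Take $x_0=(-4R,R)$, so that $g_0=-5c_Re_1$. The step to $x_1=(0,R)$ is exact. It lowers $f$ by at least $15R$, while $|g_0^Ts_0|<25R$. Hence (1.1) holds.

*The radial region.* While the gradients are radial, exact steps preserve $\det(x_k,u_k)=-J$, where $J=R/(5c_R)\ge R/7$. The iterates are therefore clockwise, and the search line has distance $J/U_k$ from the origin. As long as $J/U_k\ge5$, step to the point of that line nearest to the origin. This step is exact. The magnitude of the slope of $r$ is a concave function of the distance to that point, so the decrease is at least $\frac12|g_k^Ts_k|$.

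Each such step increases $U_k^2$ by $\|g_{k+1}\|^{-2}\in[\frac1{25},1]$. For large $R$, this stage thus ends at an iterate with $U_k>J/5$ and $5\le\|x_k\|=J/U_{k-1}\le6$.

*The intermediate region.* The disk $\|x\|\le6$ is a sublevel set of $f$, and on it $f$ is independent of $R$. On its compact subset where $f\ge\lambda_{j_0+1}$, the gradient is nonzero and the second derivative tangent to the level curves is positive. For large $U_k$, the first stationary point on the search ray is therefore at distance $\asymp1/U_k$. The exact step to it lowers $f$ by $(\frac12+o(1))|g_k^Ts_k|\asymp U_k^{-2}$ and preserves the clockwise orientation.

Take these steps, which satisfy (1.1) when $R$ is large. The increments of $U_k^2$ are positive and bounded, so infinitely many such steps would give $\sum U_k^{-2}=\infty$. The run therefore reaches $f\le\lambda_{j_0}$. For large $R$, the first such iterate enters layer $j_0$. Lemmas 4.3 and 4.1(a) now give a failing run. □

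The examples extend to every dimension $n\ge2$ by adding the squares of the other variables. Call a switching rule *safe* on a class if every run of Algorithm 2.1 converges for every function in that class.

**Corollary 4.5.**

*(a) For $p\in\{2,3,\infty\}$, the rule (1.3) is safe on $\mathcal F_p$ if and only if $\varphi(\theta)/\theta\notin L^p(0,1)$.*

*(b) On each of these classes, the test $g_{k+1}^Tg_k<c\|g_{k+1}\|^2$ is safe if and only if $c<1$.*

*(c) For no $c\in(0,1)$ is the test $|g_{k+1}^Ty_k|\ge c\|g_{k+1}\|\|y_k\|$ safe on $\mathcal F_\infty$.*

*Proof.* Part (a) combines Theorems 3.2 and 4.4. For (b), use $\varphi\equiv1-c$ if $c<1$, and $\varphi\equiv0$ otherwise. For (c), if $\theta_k\le1$ and $a_k>0$, then
$$\frac{\|y_k\|^2}{\|g_{k+1}\|^2}=a_k^2+(1-a_k)^2\tan^2\theta_k\le a_k^2+4\theta_k^2.$$
So the test satisfies (4.1) with $\varphi(\theta)=2\theta/\sqrt{1-c^2}$. □

### 4.2 The right angle is optimal

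The next example cycles around a polygon, in the manner of Powell [11]. The gradients are fitted by local corrections, a device also used in [8].

**Theorem 4.6.** *Let $0<\theta_*<\pi/2$, and let $\chi_k=1$ whenever $\theta_k\ge\theta_*$ and $g_{k+1}^Ty_k\ne0$. Then Algorithm 2.1 with $\beta_k=\beta_k^{FR}$ has a failing run for some $f\in\mathcal F_2$ on $\mathbb R^3$.*

*Proof.* Fix $B>\tan\theta_*$. Let $V_i$, periodic in $i$, be the consecutive vertices of a regular hexagon of side one in $e_3^\perp$. Let $M_i$ be the midpoint of the edge $[V_i,V_{i+1}]$ and $N_i$ its inner unit normal in that plane. Put $z_i=z_0(0.9)^i$ and $X_i=V_i+z_ie_3$, where $z_0>0$ is small. Implied constants below do not depend on $z_0$.

We first prescribe the iterates and gradients. Let $E_i$ be the unit vector from $x_{2i}$ towards $X_{i+1}$. We maintain
$$\|x_{2i}-X_i\|\le2z_i^2,\qquad\|u_{2i}/U_{2i}-E_i\|\le z_i^2,\qquad U_{2i}\ge z_i^{-3}.\tag{4.7}$$
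This holds initially with $x_0=X_0$ and $g_0=-z_0^3E_0$.

Given (4.7), put $x_{2i+1}=x_{2i}+u_{2i}/(2U_{2i})$. Let $g_{2i+1}$ be the orthogonal projection of $e_3+BN_i$ onto $u_{2i}^\perp$. The step is exact, $g_{2i+1}=e_3+BN_i+O(z_i)$, and $u_{2i+1}=u_{2i}+O(1)$. Let $x_{2i+2}$ be the point of the new search ray nearest to $X_{i+1}$. Its distance from $X_{i+1}$ is at most $z_i^2+O(z_i^3)\le2z_{i+1}^2$.

Write $U=U_{2i+1}$. Choose an orthonormal frame $(e,N,e')$ with
$$e=u_{2i+1}/U,\qquad E_{i+1}=e\cos\phi+N\sin\phi,$$
where $\phi=\pi/3+O(z_i)$, $N=N_i+O(z_i)$ and $e'=e_3+O(z_i)$. In this frame $g_{2i+1}=(-1/U,B',C')$, with $B'=B+O(z_i)$ and $C'=1+O(z_i)$. Prescribe
$$g_{2i+2}=\Big(\frac\sigma U,\ 0,\ C'+\frac{\sigma B'}{C'U\tan\phi}\Big).$$
Then $\rho_{2i+1}=1$, $\eta_{2i+1}=\sigma$ and $\theta_{2i+1}=\arctan B+O(z_i)>\theta_*$. Moreover,
$$y_{2i+1}=-B'N+O(U^{-1}),\qquad g_{2i+2}^Ty_{2i+1}=\frac{\sigma B'}{U\tan\phi}+O(U^{-2})>0.$$
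The third term is therefore used, and (2.2) gives
$$u_{2i+2}=U(e+N\tan\phi)+O(1)=\frac U{\cos\phi}E_{i+1}+O(1).$$
Since $0.9^{-3}<2$, this proves (4.7) for $i+1$.

Choose a smooth function $f_0$ that equals $\|x\|^2$ outside a large ball, $e_3^Tx$ near each $V_i$, and $(e_3+BN_i)^T(x-M_i)$ near each $M_i$. Both $f_0(x_k)$ and the height $e_3^Tx_k$ equal $z_i+O(z_i^2)$ for $k=2i$, and $0.95z_i+O(z_i^2)$ for $k=2i+1$. The balls of radius $r_k=z_{\lfloor k/2\rfloor}/100$ about the points $x_k$ are thus disjoint. Also $g_k-\nabla f_0(x_k)=O(r_k)$ for $k\ge1$.

Let $\Psi$ be smooth, supported in the unit ball, and equal to one near the origin. Set
$$f(x)=f_0(x)+\sum_{k\ge0}\Psi\Big(\frac{x-x_k}{r_k}\Big)\big(g_k-\nabla f_0(x_k)\big)^T(x-x_k).$$
The series converges in $C^1$, and its partial sums have uniformly bounded Hessians. Hence $f\in\mathcal F_2$, with $f(x_k)=f_0(x_k)$ and $\nabla f(x_k)=g_k$. Steps $2i$ and $2i+1$ each lower $f$ by $z_i/20+O(z_i^2)$, whereas $|g_k^Ts_k|=O(z_i^3)$. So (1.1) holds, and $\liminf\|g_k\|=1$. □

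### 4.3 Failure on quadratics without a switch

With exact searches, the method reduces on a strictly convex quadratic to the linear CG method and terminates. If the switch is removed, no schedule of positive line search tolerances guarantees even convergence.

**Theorem 4.7.** *Let $f(x)=\frac12x^TAx$ with $A$ symmetric positive definite, and suppose that $g_0\ne0$ is not an eigenvector of $A$. Let $\beta_k=\beta_k^{FR}$, and let $\chi_k=1$ whenever $g_{k+1}^Ty_k\ne0$. For every sequence $\sigma_k>0$, Algorithm 2.1 has a failing run with $|g_{k+1}^Td_k|\le\sigma_k|g_k^Td_k|$ for all $k$.*

*Proof.* We may assume $\sigma_k\le\min\{\sigma,1-2\delta\}$. Restricting to the Krylov space of $g_0$, we may also assume that this space is $\mathbb R^n$, that $n\ge2$, and that $A$ has simple eigenvalues.

Every step below is exact or has $\chi_k=1$, so $\rho_k=1$. Write $u=u_k$ and $\mu_l=u^TA^lu$. The step with $\eta_k=\eta$ is $s_k=(1+\eta)u/\mu_1$. It lowers $f$ by $\frac12(1-\eta)|g_k^Ts_k|$, so it satisfies (1.1) when $|\eta|\le\sigma_k$. It gives
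$$g_{k+1}=g_k+\frac{1+\eta}{\mu_1}Au,\qquad u_{k+1}=u-\frac{g_{k+1}}{\|g_{k+1}\|^2}-\frac\eta{\eta-\eta_k^*}\,\frac{\mu_1}{\mu_2}Au,\tag{4.8}$$
where the last term is omitted for $\eta=0$, and
$$\eta_k^*=-1-\frac{\mu_1}{\mu_2}\,g_k^TAu\tag{4.9}$$
is the value of $\eta$ at which $g_{k+1}^TAu=0$.

Call $k$ *critical* if $0<|\eta_k^*|<\sigma_k$. In that case let $\bar x_k$ be the point corresponding to $\eta=\eta_k^*$. Its gradient has inner product $\eta_k^*\ne0$ with $u$, so $0<f(\bar x_k)\le f(x_k)$.

*A critical index can be reached.* Take the first $n-2$ steps exact, and regard $\eta_{n-1}^*$ as a rational function of $\eta=\eta_{n-2}$. At $\eta=0$ the run is linear CG. Then $g_{n-1}^Ty_{n-2}=\|g_{n-1}\|^2>0$, and the next exact step terminates. So this rational function is continuous at zero and vanishes there.

The inequality $g_{n-1}^Ty_{n-2}>0$, together with $g_{n-1}^Tu_{n-2}=0$, also shows that $u=u_{n-2}$ is not an eigenvector. By (4.8) and the strict Cauchy–Schwarz inequality, as $\eta\to\infty$,
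$$u_{n-1}\to u-\frac{\mu_1}{\mu_2}Au\ne0,\qquad\frac{g_{n-1}^TAu_{n-1}}\eta\to\frac{\mu_2^2-\mu_1\mu_3}{\mu_1\mu_2}<0.$$
Thus the rational function is not identically zero, and every sufficiently small $\eta\ne0$ makes $n-1$ critical.

*A critical index leads to another at arbitrarily small cost.* Let $k$ be critical. Take $\eta_k=(1-h)\eta_k^*$ with small $h>0$, followed by exact steps. Put $\hat g_i=g_{k+1+i}$ and $\hat u_i=hu_{k+1+i}$. By (4.8),
$$\hat g_0=A\bar x_k+O(h),\qquad\hat u_0=\frac{\mu_1}{\mu_2}Au_k+O(h),$$
and the two limits are nonzero and orthogonal. Moreover,
$$\hat g_{i+1}=\hat g_i+h\frac{A\hat u_i}{\hat u_i^TA\hat u_i},\qquad\hat u_{i+1}=\hat u_i-h\frac{\hat g_{i+1}}{\|\hat g_{i+1}\|^2}.$$
This is a consistent one-step scheme for the system
$$\hat g'=\frac{A\hat u}{\hat u^TA\hat u},\qquad\hat u'=-\frac{\hat g}{\|\hat g\|^2}.\tag{4.10}$$
Consider the solution that starts at the two limits. Differentiation shows that $\hat g^T\hat u=0$ along it, and that $\|\hat u\|^2$, $\hat g^TA^{-1}\hat g$ and $Q=\|\hat g\|^2\,\hat u^TA\hat u$ are constant. The solution therefore stays in a compact set on which (4.10) is smooth. Consequently $(\hat g_i,\hat u_i)=(\hat g,\hat u)(ih)+O(h)$, uniformly for bounded $ih$.

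We claim that $\hat g^TA\hat u$ takes both signs at positive times. Otherwise $\|\hat g\|$ is monotone, and so it is a positive constant along a solution in the $\omega$-limit set. On that solution $\hat u^TA\hat u$ is also constant, which gives $\hat g''=-A\hat g/Q$. The coordinates of $\hat g$ in an eigenbasis are then sinusoids with distinct positive frequencies. The sum of their squares can be constant only if they all vanish. This contradiction proves the claim.

Choose times $T_1,T_2>0$ at which the signs are opposite. Let $N$ be large and $k'=k+1+N$. By (4.9),
$$\eta_{k'}^*=-1-\frac1h\,\frac{\hat u_N^TA\hat u_N}{\|A\hat u_N\|^2}\,\hat g_N^TA\hat u_N.$$
This is continuous for $h$ between $T_1/N$ and $T_2/N$. As $N\to\infty$, its values at the two endpoints tend to infinity with opposite signs. Some intermediate $h$ therefore gives $\eta_{k'}^*=\sigma_{k'}/2$, and then $k'$ is critical. Since $f=\frac12g^TA^{-1}g$ and $\bar x_{k'}-x_{k'}=O(h)$, conservation of $\hat g^TA^{-1}\hat g$ gives
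$$f(\bar x_{k'})=f(\bar x_k)+O(1/N).$$

Repeat this construction, taking $N$ large enough each time. We obtain critical indices $k_0<k_1<\cdots$ with $f(x_{k_i})\ge f(\bar x_{k_i})\ge\frac12f(\bar x_{k_0})>0$. As $f(x_k)$ is decreasing, it stays bounded away from zero, and the run fails. □

## 5 Conclusion

The switch introduced in [7] cannot be removed from the family (1.2), even for quadratics and arbitrarily accurate inexact searches. On general functions its right angle cannot be made acute. It can, however, be replaced by a much weaker test on the denominator. Under Assumption 3.1, the safe nondecreasing thresholds in (1.3) are exactly those for which $\varphi(\theta)/\theta$ lies outside $L^2$, $L^3$ or $L^\infty$, according as the objectives are general, convex or strongly convex.

The counterexamples use particular admissible steps. They limit what can be proved from the strong Wolfe conditions, and do not assert that a given line search code will select those steps.
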